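# Normality and Long Periods in Optimal Periodic Control of Functional Differential Systems

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Consider the retarded control system

$$\dot x(t)=f(x_t,u(t)),\qquad u(t)\in\Omega, \tag{1.1}$$

where $x_t(\theta):=x(t+\theta)\in\mathbb R^n$, $\theta\in[-r,0]$, and $\Omega$ is compact. Let $J(\tau)$ be the infimum of the average cost

$$\frac1\tau\int_0^\tau g(x_t,u(t))\,dt \tag{1.2}$$

over all $\tau$-periodic pairs $(x,u)$ satisfying (1.1). Colonius [4, Proposition 3.2] observed that $J(k\tau)\le J(\tau)$, and used this to justify working with periods that exceed the delay. The inequality compares a period only with its multiples. We ask what happens for arbitrary large periods. Does $J(\tau)$ converge? Does it come down to $J^*$, the best long run average attainable by bounded relaxed processes which need not be periodic?

For ordinary differential equations the second question has been treated by steering a nearly optimal trajectory exactly back to its initial point. Colonius and Kliemann [7] do this in the interior of a control set; see also [10, 13]. In the plane, Poincaré–Bendixson arguments can replace controllability [1]. Elsewhere, equality of the two values enters as a hypothesis [9]. Hyperbolicity is another means of closing trajectories: it is used in uniform form for control systems in [6, 16], and in nonuniform form for uncontrolled systems by Katok [15] and by Lian and Young [17]. We know of no corresponding result for controlled retarded systems, where exact steering between states is a very restrictive requirement.

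A central observation of [4] is that the periodicity constraint is degenerate in only finitely many directions, so that its normality needs far less than exact controllability. The present paper extends this normality condition to aperiodic processes and shows that it answers both questions.

We call a process *abnormal* if the homogeneous adjoint equation along it has a nonzero solution of subexponential growth satisfying the minimum condition. We call it *strongly abnormal* if, in addition, the Hamiltonian vanishes. Let $f$ have a Hölder continuous derivative and let $g$ be Lipschitz in the state. Let $\mu$ be an ergodic probability measure on a bounded set of relaxed processes, with average cost $c(\mu)$. We prove the following (Theorem 5.1).

- Unless $\mu$-almost every process is strongly abnormal,
$$\liminf_{\tau\to\infty}\tau\,[J(\tau)-c(\mu)]\le 0. \tag{1.3}$$
- Unless $\mu$-almost every process is abnormal, there is a constant $K$ with
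$$J(\tau)\le c(\mu)+K/\tau\qquad\text{for all large }\tau. \tag{1.4}$$

Thus, if $J^*$ is attained by a normal measure, then $J(\tau)=J^*+O(1/\tau)$, and this rate cannot be improved. If there is a gap between periodic and aperiodic operation, every optimal measure is strongly abnormal.

The principle that a gap forces abnormality goes back to Warga [21] for the relaxation gap on a fixed interval; see also [18]. For the periodic gap it seems to be new even for ordinary differential equations. It does not subsume [7], since control sets may owe their interior to higher order effects. Conversely, we assume no accessibility, and the controls may lie on the boundary of $\Omega$.

Two difficulties have to be overcome.

(a) Normality gives control only over the directions with Lyapunov exponent zero. This control may be one-sided and available only at irregular times. The remaining directions must be handled by nonuniform hyperbolicity, as in [15, 17].

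(b) For (1.3) the timing of the process has to be varied. Since controls are merely measurable, the state segment is not differentiable with respect to time, and the resulting remainder terms have no Hölder modulus.

Section 2 contains definitions and cited results. Section 3 characterizes normality as a finite dimensional controllability property. Section 4 proves a closing theorem, from which (1.3) and (1.4) are derived in Section 5. Section 6 treats control affine systems without singular multipliers, among them scalar equations with additive control and retarded Liénard equations. For these systems, and all but countably many control bounds, $J(\tau)\to J^*$. If there is a single discrete delay, we also show, again for all but countably many control bounds, that the optimal periodic cost converges as the delay tends to infinity, and that its limit is its infimum over all delays.

### Notation

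We write $C:=C(-r,0;\mathbb R^n)$, and $\mathrm{Lip}$ for the space of Lipschitz functions in $C$. The derivative of $f$ in its first argument is $\mathscr D_1f$. The space of bounded measurable functions with compact support in $\mathbb R$ is $L^\infty_c$. The letter $K$ denotes constants which may change from line to line. We put $\inf\emptyset=+\infty$.

## 2. PRELIMINARIES

Let $r>0$ and let $\Omega$ be a compact metric space. We assume throughout:

(H1) The maps $f:C\times\Omega\to\mathbb R^n$ and $\mathscr D_1f$ are continuous. For some $\alpha\in(0,1]$, $\mathscr D_1f(\cdot,v)$ is $\alpha$-Hölder continuous on bounded sets, uniformly in $v$.

(H2) The map $g:C\times\Omega\to\mathbb R$ is continuous, and $g(\cdot,v)$ is Lipschitz on bounded sets, uniformly in $v$.

A relaxed control is a measurable map $\nu$ from $\mathbb R$ into the probability measures on $\Omega$. We write $f(\phi,\nu(t)):=\int f(\phi,v)\,\nu(t)(dv)$, and similarly for other functions. Relaxed controls form a compact metrizable space in the weak\* topology, and solutions depend continuously on the initial segment and the relaxed control [22].

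A *process* is a pair $p=(x,\nu)$, with $x$ bounded, such that $\dot x(t)=f(x_t,\nu(t))$ a.e. on $\mathbb R$. We write $x_0[p]$ for its segment at time $0$. The processes with $|x|\le R$ form a compact metrizable space $W_R$, where the trajectories carry the topology of locally uniform convergence. The time shifts $\Theta_t$ form a continuous flow on $W_R$.

By an *ergodic measure* we mean an ergodic invariant probability measure $\mu$ of this flow, for some $R$. Put

$$c(\mu):=\int\!\!\int_0^1 g(x_t,\nu(t))\,dt\,d\mu,\qquad J^*:=\inf_\mu c(\mu).$$

In the definition of $J(\tau)$ only ordinary controls are admitted. Every periodic pair defines an ergodic measure, so $J(\tau)\ge J^*$.

*Remark 2.1.* By the Krylov–Bogolyubov argument, ergodic decomposition and Birkhoff's theorem, $J^*$ is the infimum of $\liminf_{t\to\infty}t^{-1}\int_0^tg\,ds$ over all bounded relaxed solutions on $[0,\infty)$. The infimum is attained by an ergodic measure if processes exist and all of them lie in one $W_R$.

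Along a process $p$ put $L(t):=\mathscr D_1f(x_t,\nu(t))$. The operators $\mathscr D_1f(x_t,v)$ form a norm separable set. Hence their representing measures are absolutely continuous with respect to a single finite measure $\lambda$ on $[-r,0]$, and

$$L(t)\phi=\int\ell(t,\theta)\phi(\theta)\,\lambda(d\theta),\qquad \int|\ell(t,\theta)|\,\lambda(d\theta)\le K, \tag{2.1}$$

with $\ell$ jointly measurable. By Fubini's theorem, $L(t)\psi_t$ is then well defined for a.a. $t$ whenever $\psi\in L^\infty_{\rm loc}$.

An *adjoint solution* is a function $y\in L^\infty_{\rm loc}(\mathbb R;\mathbb R^n)$ with

$$\int y(t)^{\mathrm T}[\dot\xi(t)-L(t)\xi_t]\,dt=0 \tag{2.2}$$

for all Lipschitz functions $\xi$ with compact support. This is the weak form of the homogeneous formal adjoint equation. We call $y$ *subexponential* if $e^{-\varepsilon|t|}y(t)$ is essentially bounded for every $\varepsilon>0$. Its *Hamiltonian* is

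$$H_y(t):=y(t)^{\mathrm T}\dot x(t)+\int_t^{t+r}y(s)^{\mathrm T}L(s)\big(1_{(-\infty,t)}\dot x\big)_s\,ds. \tag{2.3}$$

Without delay the integral vanishes. For free end time conditions in delay problems, see [3].

DEFINITION 2.1. A process is *abnormal* if there is a subexponential adjoint solution $y\ne0$ with

$$y(t)^{\mathrm T}[f(x_t,v)-\dot x(t)]\ge0\qquad\text{for all }v\in\Omega\text{ and a.a. }t. \tag{2.4}$$

It is *strongly abnormal* if such a $y$ exists with $H_y=0$ a.e. An ergodic measure is *normal* unless almost every process is abnormal. It is *weakly normal* unless almost every process is strongly abnormal.

The normality condition (A3) of [4] concerns a periodic process and excludes periodic multipliers of this kind, with (2.4) in linearized form. Here "subexponential" replaces "periodic."

As state space we use the separable Hilbert space $X:=H^{3/4}(-r,0;\mathbb R^n)$, with norm $\|\cdot\|$. The embeddings $\mathrm{Lip}\subset X\subset C$ are compact and dense, and $X$ embeds continuously in the Hölder space $C^{1/4}$. On bounded subsets of $\mathrm{Lip}$, uniform convergence implies convergence in $X$.

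Fix an ergodic measure $\mu$ on $W_R$. The map $\Theta_t$ is ergodic for all but countably many $t$ [20]. Choose $h_0\ge r$ such that $\Theta_{kh_0}$ is ergodic for all $k\ge1$. Let $h$ be a positive integer multiple of $h_0$, and put $T:=\Theta_h$.

Define $A(p)\phi:=\xi_h$, where $\dot\xi(t)=L(t)\xi_t$ and $\xi_0=\phi$. The operators $A(p):C\to\mathrm{Lip}$ are uniformly bounded, and $(p,\phi)\mapsto A(p)\phi$ is continuous from $W_R\times C$ to $X$. Hence $A(p)$ is a compact operator on $X$ which depends norm continuously on $p$. Write $A^k(p):=A(T^{k-1}p)\cdots A(p)$.

A measurable function $D\ge1$ is *tempered* if $k^{-1}\log D(T^kp)\to0$ a.e. as $k\to\pm\infty$. We use the multiplicative ergodic theorem for noninvertible compact cocycles [8, 12], with the estimates given in [2, Proposition 3.2].

THEOREM 2.1. *On a $T$-invariant set of full measure there is a splitting $X=E^u(p)\oplus E^c(p)\oplus E^s(p)$, with measurable projections $P^u,P^c,P^s$, such that $A(p)P^*(p)=P^*(Tp)A(p)$ for $*=u,c,s$. The spaces $E^u$ and $E^c$ have constant finite dimension, possibly zero, and $A$ acts bijectively on them. There are $\gamma>0$ and a tempered function $D$ such that, for $k\ge0$,*

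$$\|P^c(p)\|\le D(p),\qquad \|A^k(p)P^s(p)\|+\|A^{-k}(p)P^u(p)\|\le D(p)e^{-2\gamma k}. \tag{2.5}$$

*The norm of $(A^k(p)|E^c(p))^{-1}$ grows subexponentially as $k\to\pm\infty$.*

Negative powers are defined on $E^u\oplus E^c$ by inversion. The splitting for $h_0$ serves for all its multiples. Since the compact operators on $X$ form a separable space, $P^u$ and $P^c$ are measurable in norm.

We also need Gamkrelidze's chattering construction [11].

LEMMA 2.1. *On a compact time interval there are weak\* continuous maps $Q_j$, taking relaxed controls to piecewise constant ordinary controls, which converge uniformly to the identity.*

*Proof.* Take a finite continuous partition of unity $(\psi_i)$ on $\Omega$, subordinate to balls of radius $1/j$ with centers $v_i$. Divide the time interval into $j$ equal parts. On each part $I$, use $v_1,v_2,\dots$ in turn, for the durations $\int_I\psi_i(\nu(t))\,dt$. These durations are continuous in $\nu$. Uniform convergence follows from the uniform continuity of test functions. ∎

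## 3. NORMALITY AND THE LYAPUNOV EXPONENT ZERO

For $z\in L^\infty_c$ let $\xi^z$ be the solution of $\dot\xi(t)=L(t)\xi_t+z(t)$ which vanishes near $-\infty$. Every $\phi\in\mathrm{Lip}$ equals $\xi^z_{t_0}$ for some $z$ supported in $(-\infty,t_0]$: extend $\phi$ to a Lipschitz function vanishing near $-\infty$, and read off $z$.

LEMMA 3.1. *Let $y$ be an adjoint solution along a process in $W_R$, and let $z\in L_c^\infty$ be supported in $(-\infty,t_0]$. Then, with $K$ depending only on $R$,*

$$\Big|\int y^{\mathrm T}z\,dt\Big|\le K\,\|y\|_{L^\infty(t_0,\,t_0+1+r)}\,\|\xi^z_{t_0}\|_C. \tag{3.1}$$

*Proof.* Let $\psi$ equal $1$ up to $t_0$, equal $0$ from $t_0+1$ on, and be linear in between. Insert $\psi\xi^z$ in (2.2). The bracket equals $z$ for $t<t_0$ and vanishes for $t>t_0+1+r$. In between it is bounded by $K\|\xi^z_{t_0}\|_C$, by Gronwall's inequality. ∎

For $p$ as in Theorem 2.1 define

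$$\pi z:=(A^k(p)|E^c(p))^{-1}P^c(T^kp)\,\xi^z_{kh}\in E^c(p),$$

where $k\in\mathbb Z$ is such that $z$ is supported in $(-\infty,kh]$. This does not depend on $k$. The map $\pi$ is onto, since $\mathrm{Lip}$ is dense in $X$ and $E^c(p)$ has finite dimension.

LEMMA 3.2. *For a.e. $p$, the relation*

$$\int y^{\mathrm T}z\,dt=\langle l,\pi z\rangle\qquad\text{for all }z\in L^\infty_c \tag{3.2}$$

*defines a linear bijection between the vectors $l\in E^c(p)$ and the subexponential adjoint solutions $y$.*

*Proof.* Let $l$ be given. If $z$ is supported in $[(k-2)h,(k-1)h]$, then $\|\xi^z_{kh}\|\le K\|z\|_{L^1}$. Hence (3.2) defines a function $y$, which is subexponential by Theorem 2.1. If $\xi$ is Lipschitz with compact support and $z=\dot\xi-L\xi_t$, then $\xi^z=\xi$ and $\pi z=0$. So (2.2) holds. Since $\pi$ is onto, $l\mapsto y$ is injective.

Conversely, let $y$ be a subexponential adjoint solution. By Lemma 3.1 there are unique $l_k\in X$ with

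$$\int y^{\mathrm T}z\,dt=\langle l_k,\xi^z_{kh}\rangle$$

for all $z$ supported in $(-\infty,kh]$. Their norms grow subexponentially, and $l_k=A(T^kp)^*l_{k+1}$. For $\phi\in E^s(T^kp)$, (2.5) gives

$$\langle l_k,\phi\rangle=\langle l_{k+j},A^j(T^kp)\phi\rangle\to0\qquad(j\to\infty).$$

Iterating backwards shows in the same way that $l_k$ annihilates $E^u(T^kp)$. Thus (3.2) holds with $l$ the orthogonal projection of $l_0$ onto $E^c(p)$. ∎

We now introduce countably many *variations*. Let $I$ range over the bounded intervals with end points in $h_0\mathbb Q$, and $v$ over a countable dense subset of $\Omega$. The *control variation* $(I,v)$ has the forcing term

$$z(t)=1_I(t)\,[f(x_t,v)-\dot x(t)].$$

Put $\chi^I(t):=|I\cap(-\infty,t]|$. The *time variations* $(I,\pm)$ have the forcing terms $\pm z^I$, where

$$z^I(s):=1_I(s)\dot x(s)+L(s)\big[(\chi^I(s)-\chi^I_s)\,\dot x_s\big].$$

Since $\chi^I(s)-\chi^I(s+\theta)=\int_I1_{\{s+\theta<t<s\}}\,dt$, formula (2.1) and Fubini's theorem give

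$$\int y^{\mathrm T}z^I\,ds=\int_IH_y\,dt. \tag{3.3}$$

PROPOSITION 3.1. *For a.e. $p$ the following holds. The process $p$ fails to be abnormal if and only if the vectors $\pi z$ of finitely many control variations positively span $E^c(p)$. It fails to be strongly abnormal if and only if the vectors $\pi z$ of finitely many control and time variations do so.*

*Proof.* A convex cone in $E^c(p)$ is the whole space if and only if no $l\neq0$ is nonnegative on it. In that case finitely many of its generators suffice. By (3.2), $l$ is nonnegative on all control variations if and only if $y$ satisfies (2.4). By (3.3), it is nonnegative on all time variations if and only if $H_y=0$ a.e. ∎

We note two special cases. The first should be compared with [4, Proposition 4.1], which concerns the frequency zero.

PROPOSITION 3.2. *Let $L(t)\equiv L_0$, let $\Delta(s):=sI-L_0(e^{s\cdot}I)$, and let $B_0$ be a matrix with $n$ rows. There is no subexponential adjoint solution $y\neq0$ with $y^{\mathrm T}B_0=0$ if and only if*

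$$\operatorname{rank}[\Delta(i\omega),B_0]=n\qquad\text{for all }\omega\in\mathbb R. \tag{3.4}$$

*In particular, for a control affine system, a steady state with control in the interior of $\Omega$ is normal if and only if its linearization satisfies* (3.4).

*Proof.* Apply Lemma 3.2 to the zero solution of $\dot x=L_0x_t$. The solutions in question form a finite dimensional, translation invariant space. If it is nonzero, its complexification contains a function $e^{-st}y_0$ with $y_0\ne0$, and subexponential growth forces $s=i\omega$. For such a function, (2.2) means $y_0^{\mathrm T}\Delta(i\omega)=0$. Conversely, if (3.4) fails, take real and imaginary parts of such a function. For the last assertion, note that (2.4) reduces to $y^{\mathrm T}B_0=0$. ∎

PROPOSITION 3.3. *Let $\Omega$ be a single point. If $\dim E^c=1$ and $\mu$ is not concentrated on an equilibrium, then $\mu$ is weakly normal.*

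*Proof.* Here $\dot x$ is a bounded solution of the linearized equation on $\mathbb R$. By (2.5), $P^s\dot x_0=P^u\dot x_0=0$. The set $\{\dot x_0=0\}$ is forward invariant, so it is null by ergodicity and the hypothesis. Thus $\dot x_0$ spans $E^c$ a.e. Direct differentiation gives $\xi^{z^I}=\chi^I\dot x$, hence $\pi z^I=|I|\,\dot x_0$. Proposition 3.1 applies. ∎

## 4. A CLOSING THEOREM

In this section we compose $f$ and $g$ with the radial retraction of $C$ onto the ball of radius $R+1$. They become bounded and globally Lipschitz in $\phi$. The solutions that we construct will stay inside this ball.

Suppose that $h>2r$, and fix a list of $m$ variations whose intervals $I_j$ lie in $[0,h-2r]$. Let $z_1,\dots,z_m$ be their forcing terms. For $a\in\mathbb R^m_+$ with $|a|:=\sum a_j\le\frac12$, put

$$\tilde\nu(s):=\nu(s)+\sum_{\rm control}a_j1_{I_j}(s)\,(\delta_{v_j}-\nu(s)),\qquad \chi:=\sum_{\rm time}\pm a_j\chi^{I_j},\qquad \sigma(s):=s+\chi(s).$$

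Define the relaxed control $\nu^a$ by $\nu^a(\sigma(s))=\tilde\nu(s)$. Let $w$ be the solution with control $\nu^a$ and initial segment $x_0+\phi$, where $\phi\in X$. Put

$$F_p(\phi,a):=w_{\sigma(h)}-x_h,\qquad B(p)a:=\sum_ja_j\,\xi^{z_j}_h.$$

Note that $2r\le\sigma(h)\le 3h/2$, and that $\sigma(h)=h$ if the list contains no time variation. The control $\nu^a$ is continuous in $(\nu,a)$. Hence $F_p(\phi,a)\in X$ is continuous in $(p,\phi,a)$.

LEMMA 4.1. *Let $\varepsilon:=\|\phi\|+|a|$ be small. Then, uniformly in $p$,*

$$\sup_{0\le s\le h}\|w_{\sigma(s)}-x_s\|_C+\Big|\int_0^{\sigma(h)}g(w_t,\nu^a(t))\,dt-\int_0^hg(x_s,\nu(s))\,ds\Big|\le K\varepsilon, \tag{4.1}$$

$$\|F_p(\phi,0)-A(p)\phi\|\le K\|\phi\|^{1+\alpha}. \tag{4.2}$$

*For each fixed $p$,*

$$F_p(\phi,a)=A(p)\phi+B(p)a+o(\varepsilon)\qquad\text{in }X. \tag{4.3}$$

*Proof.* Put $\xi(s):=w(\sigma(s))-x(s)$ and $\Xi_s:=w_{\sigma(s)}-x_s$. Define $d=d(s,\theta)$ by $\sigma(s)+\theta=\sigma(s+\theta+d)$. Then $s+\theta+d\in[-r,s]$ and $d=\chi(s)-\chi(s+\theta+d)$. Since $|\chi|\le h|a|$ and $|\dot\chi|\le|a|$,

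$$|d|\le2h|a|,\qquad d=\chi(s)-\chi(s+\theta)+O(|a|^2).$$

For $s\ge h-r$ we have $d=0$, because $\chi$ is constant on $[h-2r,\infty)$. Furthermore,

$$\Xi_s(\theta)=\xi(s+\theta+d)+x(s+\theta+d)-x(s+\theta),$$

$$\dot\xi(s)=(1+\dot\chi(s))\,f(x_s+\Xi_s,\tilde\nu(s))-f(x_s,\nu(s)).$$

Gronwall's inequality bounds $|\xi|$, $|\dot\xi|$ and $\|\Xi_s\|_C$ by $K\varepsilon$ on $[0,h]$. Substituting $t=\sigma(s)$ in the cost integral gives (4.1). By (H1),

$$\dot\xi(s)=L(s)\Xi_s+\dot\chi(s)\dot x(s)+\sum_{\rm control}a_jz_j(s)+O(\varepsilon^{1+\alpha}). \tag{4.4}$$

For $a=0$ we have $\Xi_s=\xi_s$, and (4.2) follows.

For general $a$ put

$$e_\delta(t):=\sup_{0<|b|\le\delta}|b|^{-1}\,|x(t+b)-x(t)-b\,\dot x(t)|.$$

These functions are uniformly bounded and tend to $0$ a.e. as $\delta\to0$. The function $\xi$ is $\frac14$-Hölder on $[-r,h]$ with constant $K\varepsilon$. Therefore

$$\big|\Xi_s(\theta)-\xi(s+\theta)-(\chi(s)-\chi(s+\theta))\,\dot x(s+\theta)\big|\le K\varepsilon^{5/4}+K\varepsilon\,e_{2h\varepsilon}(s+\theta),$$

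and the left side vanishes for $s\ge h-r$. By (2.1) and dominated convergence,

$$\int_0^h\!\!\int|\ell(s,\theta)|\,e_\delta(s+\theta)\,\lambda(d\theta)\,ds\to0\qquad(\delta\to0).$$

So (4.4) becomes

$$\dot\xi(s)=L(s)\xi_s+\sum_{j=1}^ma_jz_j(s)+\mathcal R(s),$$

where $\mathcal R$ is $o(\varepsilon)$ in $L^1(0,h)$ and $O(\varepsilon^{1+\alpha})$ in $L^\infty(h-r,h)$. By Gronwall's inequality, $\xi$ differs from the solution with $\mathcal R=0$ by $o(\varepsilon)$ uniformly on $[0,h]$. The equation then gives the same for the derivatives on $[h-r,h]$. Since $F_p(\phi,a)=\xi_h$, this proves (4.3). ∎

In particular, $B$ is a bounded Borel function of $p$.

LEMMA 4.2. *Let $\mu$ be weakly normal. One can choose $h$, the list of variations, a Borel set $G$ with $\mu(G)>0$, a constant $K_0\ge1$, and a nondecreasing function $\vartheta$ with $\vartheta(0+)=0$, such that for all $p\in G$:*

(i) *$D(Tp)\le K_0$;*

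(ii) *the remainder in* (4.3) *has norm at most $\vartheta(\varepsilon)\varepsilon$;*

(iii) *there is a continuous map $S_p:E^c(Tp)\to\mathbb R^m_+$ with $P^c(Tp)B(p)S_p(\phi)=-\phi$ and $|S_p(\phi)|\le K_0\|\phi\|$.*

*If $\mu$ is normal, the list can be chosen without time variations.*

*Proof.* Suppose that the vectors $\pi z$ of finitely many variations positively span $E^c(p')$. Their intervals lie in $[-kh_0,kh_0-2r]$ for some $k\ge2$. Put $h=2kh_0$ and $p=\Theta_{-kh_0}p'$, and shift the intervals by $kh_0$. Then

$$P^c(Tp)B(p)\,\mathbb R^m_+=E^c(Tp). \tag{4.5}$$

Condition (4.5) says that the measurable function

$$\kappa(p):=\inf_{l\in E^c(Tp),\ \|l\|=1}\ \max_j\,\langle l,P^c(Tp)\xi^{z_j}_h\rangle$$

is positive. There are only countably many choices of $h$ and of the list. By Proposition 3.1, for one of them $\kappa>0$ on a set of positive measure. In the normal case only control variations are needed.

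Shrink this set so that $\kappa\ge\kappa_0>0$ and $D\circ T$ is bounded on it. By Egorov's theorem, shrink it further so that (ii) holds.

The convex hull of the vectors $P^c(Tp)\xi_h^{z_j}$ contains the ball of radius $\kappa_0$ in $E^c(Tp)$. For an orthonormal basis $(e_i)$ of this space, choose $a^{i,\pm}\in\mathbb R^m_+$ with $|a^{i,\pm}|\le1/\kappa_0$ and $P^c(Tp)B(p)a^{i,\pm}=\mp e_i$. Then

$$S_p\Big(\sum t_ie_i\Big):=\sum\big(t_i^+a^{i,+}+t_i^-a^{i,-}\big)$$

satisfies (iii) for a suitable $K_0$. ∎

From now on $h$ and $T$ are those of Lemma 4.2. Put

$$\Sigma_N(p):=\int_0^{Nh}g(x_t,\nu(t))\,dt.$$

A *return* to a set $E$ is a pair $(p,N)$ with $N\ge0$, $p\in E$ and $T^Np\in E$. The next theorem is the main result of this section. In it, $g$ may be vector valued.

THEOREM 4.1. *Let $\mu$ be weakly normal and $0<\varepsilon\le1$. There are a Borel set $E$ with $\mu(E)>0$ and numbers $N_*\ge1$, $\delta>0$ with the following property.*

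*Let $(p^i,N_i)$, $i=1,\dots,q$, be returns to $E$ with $N_i\ge N_*$, and let $|s_i|\le\delta$. Then* (1.1) *has a $\tau$-periodic solution $\tilde x$, with a piecewise constant $\tau$-periodic control $\tilde u$, such that*

$$\Big|\tau-\sum_i(N_ih+s_i)\Big|\le q\varepsilon,\qquad \Big|\int_0^\tau g(\tilde x_t,\tilde u(t))\,dt-\sum_i\Sigma_{N_i}(p^i)\Big|\le q\varepsilon. \tag{4.6}$$

*Every segment $\tilde x_t$ lies within $\varepsilon$, in $C$, of a segment of one of the $p^i$. If $\mu$ is normal, one can achieve $\tau=\sum_i(N_ih+s_i)$.*

*Proof. Step 1: constants.* Let $M\ge1$ bound $\|A(p)\|$ and $\|B(p)\|$, and put $\beta:=\gamma/2$. Define

$$b(p):=\min\{j\ge0:T^jp\in TG\},\qquad \hat D(p):=D(p)\,(Me^\gamma)^{b(p)}.$$

By Birkhoff's theorem, $b(T^kp)=o(|k|)$ a.e., so $\hat D$ is tempered. On $TG$ we have $\hat D\le K_0$. Choose $K_*$ so large that

$$\Lambda:=\{p\in TG:\ \hat D(T^kp)\le K_*e^{\alpha\beta|k|}\text{ for all }k\in\mathbb Z\}$$

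has positive measure. Choose $N_*$ with $(2K_0)^{1/N_*}\le e^\gamma$.

In Step 4 we shall fix a number $\eta>0$ and then $\delta\le\min\{r,1/(8K_0)\}$, independently of the returns. By separability there is a set $E\subset\Lambda$ of positive measure on which $x_0[p]$, $P^u(p)$ and $P^c(p)$ vary by at most $\delta$ in norm.

*Step 2: a cyclic linear system.* Put $N:=\sum N_i$. Let $(p_k)_{k\in\mathbb Z}$ be the $N$-periodic sequence which runs through the pieces $p^i,Tp^i,\dots,T^{N_i-1}p^i$ in turn. Call $k$ a *junction* if a piece starts at $k$. At a junction, both $p_k$ and $Tp_{k-1}$ lie in $E$. Otherwise $p_k=Tp_{k-1}$.

Let $d_k$ be the distance from $k$ to the set of junctions. Both ends of each piece lie in $\Lambda$, so

$$D_k:=\hat D(p_k)\le K_*e^{\alpha\beta d_k}. \tag{4.7}$$

Call $k$ *good* if $p_k\in TG$. Junctions are good. If $k$ is good, then $p_{k-1}\in G$ and $D_k\le K_0$. The first good index not less than $k$ is $k':=k+b(p_k)$.

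Put $P_k^*:=P^*(p_k)$ and

$$U_k:=\sum_{*=u,c,s}P^*_k\,P^*(Tp_{k-1}).$$

Off the junctions $U_k=I$. At a junction $\|U_k-I\|\le4K_0\delta\le\frac12$. In both cases $U_kP^*(Tp_{k-1})=P_k^*U_k$. Define

$$A_k:=U_{k+1}A(p_k),\qquad B_k:=U_{k+1}B(p_k).$$

Then $A_kP_k^*=P^*_{k+1}A_k$, and $A_k$ is bijective on the unstable and center spaces. Let $A_{l,k}:=A_{l-1}\cdots A_k$ for $l\ge k$, and extend this by inversion to $l<k$ on the unstable spaces. Put

$$\Gamma_{l,k}:=\begin{cases}A_{l,k}P^s_k,& l\ge k,\\ -A_{l,k}P_k^u,& l<k.\end{cases}$$

With Kronecker's symbol $\delta_{lk}$ we have

$$\Gamma_{l,k}-A_{l-1}\Gamma_{l-1,k}=\delta_{lk}(I-P^c_k).$$

Apply (2.5) piece by piece. Each junction that is crossed costs a factor of at most $2K_0$, and at most $1+|l-k|/N_*$ junctions are crossed. Hence

$$\|\Gamma_{l,k}\|\le2K_0\,D(p_k)\,e^{-\gamma|l-k|}. \tag{4.8}$$

*Step 3: solution of the linear system.* We solve

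$$\phi_l=A_{l-1}\phi_{l-1}+B_{l-1}a_{l-1}+\zeta_l,\qquad a_l\in\mathbb R^m_+, \tag{4.9}$$

with $a_{l-1}=0$ unless $l$ is good.

First let $\zeta_l=0$ for all $l\neq k$. We cancel the center component at the index $k'$. Put

$$\psi:=A_{k',k}P_k^c\zeta_k,\qquad a_{k'-1}:=S_{p_{k'-1}}(U_{k'}^{-1}\psi),$$

and let the other $a_l$ vanish. Then $P^c_{k'}B_{k'-1}a_{k'-1}=-\psi$. Consequently

$$\phi_l:=1_{\{k\le l<k'\}}A_{l,k}P^c_k\zeta_k+\Gamma_{l,k}\zeta_k+\Gamma_{l,k'}B_{k'-1}a_{k'-1}$$

solves (4.9), also when $k'=k$. No junction lies strictly between $k$ and $k'$, so $\|\psi\|\le2M^{b(p_k)}D(p_k)\|\zeta_k\|$. By (4.8) and Lemma 4.2,

$$\|\phi_l\|+|a_l|\le K_1D_k\,e^{-\gamma|l-k|}\,\|\zeta_k\|,$$

where $K_1$ depends only on $K_0$, $M$ and $\gamma$.

Now let $Z$ be the set of $N$-periodic sequences $\zeta$ in $X$ with

$$D_k\|\zeta_k\|\le\eta\,e^{-\beta d_k}\qquad\text{for all }k.$$

For $\zeta\in Z$, add the solutions just constructed over all $k\in\mathbb Z$. Since $\mathbb R^m_+$ is a closed convex cone, the sum is an $N$-periodic solution of (4.9). It depends continuously on $\zeta$. Since $d_k\ge d_l-|l-k|$, it satisfies

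$$\|\phi_l\|+|a_l|\le K_2\,\eta\,e^{-\beta d_l}, \tag{4.10}$$

where $K_2$ also depends only on $K_0$, $M$ and $\gamma$.

*Step 4: the nonlinear system.* For the process $p_k$ and the parameter $a$, put $h_k(a):=\sigma(h)+s_i$ if $k$ is the last index of the $i$th piece, and $h_k(a):=\sigma(h)$ otherwise. Then $r\le h_k(a)\le2h$.

Let $\tilde w$ be the solution with initial segment $x_0[p_k]+\phi$ and with the ordinary control $Q_j\nu^a$, where Lemma 2.1 is applied on $[0,2h]$. Put

$$\tilde F_k(\phi,a):=\tilde w_{h_k(a)}-x_0[p_{k+1}].$$

For $\zeta\in Z$, take $(\phi,a)$ from Step 3 and define

$$\Phi(\zeta)_{k+1}:=\tilde F_k(\phi_k,a_k)-A_k\phi_k-B_ka_k.$$

The map $\Phi$ is continuous. Its range is relatively compact in $X^N$, because $\tilde F_k$ takes values in a bounded subset of $\mathrm{Lip}$ and $A_k$, $B_k$ are compact.

We show that $\Phi(Z)\subset Z$. The vector $\Phi(\zeta)_{k+1}$ is a sum of three terms. It suffices that $D_{k+1}$ times the norm of each is at most $\frac13\eta e^{-\beta d_{k+1}}$.

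The first term is the remainder

$$F_{p_k}(\phi_k,a_k)-A(p_k)\phi_k-B(p_k)a_k.$$

If $k+1$ is not good, then $a_k=0$. By (4.2), (4.7) and (4.10), the weighted norm is at most

$$K_*e^{\alpha\beta d_{k+1}}\,K\big(K_2\eta e^{-\beta d_k}\big)^{1+\alpha}\le K_*K(K_2e^\beta)^{1+\alpha}\,\eta^\alpha\cdot\eta e^{-\beta d_{k+1}}.$$

If $k+1$ is good, Lemma 4.2(ii) bounds the weighted norm by

$$K_0K_2e^\beta\,\vartheta(K_2\eta)\cdot\eta e^{-\beta d_{k+1}}.$$

Both bounds are as required once $\eta$ is small.

The second term occurs only if $k+1$ is a junction, so that $d_{k+1}=0$ and $D_{k+1}\le K_0$. It equals

$$(I-U_{k+1})\big(A(p_k)\phi_k+B(p_k)a_k\big)+\big(x_0[Tp_k]-x_0[p_{k+1}]\big)+\big(w_{\sigma(h)+s_i}-w_{\sigma(h)}\big).$$

It tends to $0$ in $X$ as $\delta\to0$, uniformly in all data. For the last summand, this holds because both segments lie in a fixed bounded subset of $\mathrm{Lip}$ and differ by at most $K\delta$ in $C$. We choose $\delta$ accordingly.

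The third term is $\tilde w_{h_k(a_k)}-w_{h_k(a_k)}$. The initial segments range over a relatively compact subset of $C$. By Lemma 2.1 and continuous dependence, this term tends to $0$ in $X$ as $j\to\infty$, uniformly on $Z$. Only $N$ indices have to be considered, so a large $j$ suffices.

The set $Z$ is closed, bounded and convex. By Schauder's theorem, $\Phi$ has a fixed point. For it, (4.9) reads $\phi_{k+1}=\tilde F_k(\phi_k,a_k)$. Thus the terminal segment of each solution $\tilde w$ is the initial segment of the next. Their concatenation is a periodic solution with period $\tau=\sum_{k=0}^{N-1}h_k(a_k)$.

*Step 5: estimates.* By (4.10),

$$\sum_{k=0}^{N-1}(\|\phi_k\|+|a_k|)\le Kq\eta.$$

Together with $|\sigma(h)-h|\le h|a|$ and (4.1), this bounds both left sides in (4.6) by $Kq(\eta+\delta)$, up to a chattering error which tends to $0$ as $j\to\infty$. Likewise, each segment lies within $K(\eta+\delta)$ of a segment of some $p^i$, up to such an error.

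The constants $K$ do not depend on the returns. Decreasing $\eta$ and $\delta$ in Step 4 if necessary, and increasing $j$, we obtain the assertions. In particular, the solution stays in the ball of radius $R+1$, where $f$ and $g$ are unchanged. If $\mu$ is normal, then $\sigma(h)=h$ in every step, and the period is exactly $\sum(N_ih+s_i)$. ∎

## 5. THE OPTIMAL COST FOR LARGE PERIODS

Theorem 4.1 has to be supplied with returns of low cost and suitable length. The following lemma uses the subaction construction familiar from ergodic optimization (cf. [14]). The facts on induced maps and recurrence can be found in [19].

LEMMA 5.1. *Suppose that $c(\mu)=0$. Let $\mu(E)>0$ and $\varepsilon>0$. At least one of the following holds:*

(a) *$\Sigma_N(p)$ is unbounded below on the returns $(p,N)$ to $E$;*

(b) *the integers $N$ for which there is a return $(p,N)$ to $E$ with $|\Sigma_N(p)|\le\varepsilon$ form an infinite set with bounded gaps.*

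*Proof.* Suppose that (a) fails. Then

$$\psi(p):=\inf\{\Sigma_N(p):N\ge0,\ T^Np\in E\}$$

is a bounded measurable function on $E$. Let $T_E$ be the first return map, and let $\Sigma_E$ be the cost up to the first return. Then $\psi\le\Sigma_E+\psi\circ T_E$ a.e.

The map $T_E$ preserves $\mu|E$. By ergodicity of $T$,

$$\int_E\Sigma_E\,d\mu=\int\Sigma_1\,d\mu=0.$$

So the inequality is an equality a.e. It follows that $\Sigma_N(p)=\psi(p)-\psi(T^Np)$ for a.e. $p\in E$ and all its returns.

Choose $E'\subset E$ of positive measure on which $\psi$ varies by at most $\varepsilon$. By Khintchine's recurrence theorem, the $N$ with $\mu(E'\cap T^{-N}E')>0$ form an infinite set with bounded gaps. This gives (b). ∎

We can now answer the questions of the Introduction.

THEOREM 5.1. *Assume* (H1) *and* (H2), *and let $\mu$ be an ergodic measure.*

(i) *If $\mu$ is weakly normal, then $\liminf_{\tau\to\infty}\tau[J(\tau)-c(\mu)]\le0$.*

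(ii) *If $\mu$ is normal, there are $K$ and $\tau_0$ such that $J(\tau)\le c(\mu)+K/\tau$ for every real $\tau\ge\tau_0$.*

*Both statements remain true if only piecewise constant controls are admitted.*

*Proof.* Subtract a constant from $g$ so that $c(\mu)=0$. Since $|\Sigma_N|\le KN$, the returns in case (a) of Lemma 5.1 can be taken arbitrarily long.

(i) Given $\varepsilon$, take $E$ from Theorem 4.1. In both cases of Lemma 5.1 there are arbitrarily long returns with $\Sigma_N(p)\le\varepsilon$. Theorem 4.1, with $q=1$ and $s_1=0$, gives arbitrarily large $\tau$ with $\tau J(\tau)\le2\varepsilon$.

(ii) Take $E$, $N_*$ and $\delta$ for $\varepsilon=1$.

In case (a), fix a return with $N\ge N_*$ and $\Sigma_N(p)\le-1$. Given $\tau$, use this return $q:=\lfloor\tau/(Nh)\rfloor$ times, with $s_i:=(\tau-qNh)/q$. For large $\tau$ we have $0\le s_i\le\delta$. Theorem 4.1 yields $\tau J(\tau)\le-q+q=0$.

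In case (b), let $\mathcal N$ be the set of integers described there, and let $n_0$ bound its gaps. Fix $N_0\in\mathcal N$ with $N_0\ge N_*$, and an integer $q\ge n_0h/\delta$. For every large $\tau$ there is $N\in\mathcal N$ with $N\ge N_*$ and

$$0\le s:=\tau-(N+(q-1)N_0)\,h\le n_0h.$$

Use one return of length $N$ and $q-1$ returns of length $N_0$, all as in (b), with $s_i:=s/q\le\delta$. Theorem 4.1 yields $\tau J(\tau)\le2q$, and $q$ does not depend on $\tau$. ∎

COROLLARY 5.1. *Let $\mu$ be an ergodic measure with $c(\mu)=J^*$. If $\inf_\tau J(\tau)>J^*$, then $\mu$-almost every process is strongly abnormal. If $J(\tau)=J^*+O(1/\tau)$ fails as $\tau\to\infty$, then $\mu$-almost every process is abnormal.*

The *occupation measure* of $\mu$ is the probability measure on $C\times\Omega$ which assigns the value $c(\mu)$ to each bounded continuous function $g$. Periodic pairs have occupation measures in the same way.

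COROLLARY 5.2. *The occupation measure of a weakly normal ergodic measure $\mu$ is a weak limit of occupation measures of periodic pairs. If $\mu$ is normal, there is a $\tau$-periodic pair for every large $\tau$ such that convergence holds as $\tau\to\infty$.*

*Proof.* Let the components of $g$ be finitely many bounded Lipschitz functions, normalized to have mean zero. Take $E$ from Theorem 4.1 with $\varepsilon=1$. By the theorems of Birkhoff and Poincaré, there are returns for which $(|\Sigma_N(p)|+1)/N$ is arbitrarily small. Close such a return once. In the normal case, repeat it as in case (a) above. Then the average of $g$ is as small as we please. A diagonal argument over a countable convergence determining family finishes the proof. ∎

*Remark 5.1.* By Proposition 3.3, Corollary 5.2 contains, for retarded equations without control, the periodic approximation of measures with a simple zero exponent. This is the phenomenon established in [15] for hyperbolic measures of diffeomorphisms and in [17] for semiflows on Hilbert spaces.

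EXAMPLE 5.1. In $\mathbb R^2=\mathbb C$ consider

$$\dot x=(1-|x|^2)x+i(1+u)x,\qquad g=|u|+(1-|x|^2)^2.$$

Let $\mu$ be the measure of the periodic process $x=e^{it}$, $u=0$. Then $c(\mu)=J^*=0$. The subexponential adjoint solutions are the real multiples of $y=ix$, and $y^{\mathrm T}f(x,v)=1+v$. Every periodic solution either vanishes or lies on the unit circle.

For $\Omega=[-\frac12,\frac12]$, $\mu$ is normal, and

$$\tau J(\tau)=\operatorname{dist}(\tau,2\pi\mathbb Z)\qquad(\tau\ge2\pi).$$

So both parts of Theorem 5.1 are sharp.

For $\Omega=\{0\}$, $\mu$ is weakly normal but not normal. Here $J(\tau)=0$ for $\tau\in2\pi\mathbb N$, and $J(\tau)=1$ otherwise. So weak normality does not imply convergence of $J$.

For $\Omega=[0,\frac12]$, $\mu$ is not normal, but $J(\tau)=O(1/\tau)$. So normality is sufficient for this rate, but not necessary.

## 6. CONTROL BOUNDS AND LONG DELAYS

Consider control affine systems

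$$\dot x(t)=f_0(x_t)+f_1(x_t)u(t),\qquad|u(t)|\le\rho, \tag{6.1}$$

with $u(t)$ in a Euclidean space. Suppose that (H1) and (H2) hold for every $\rho>0$, with the same $g$. We indicate the control bound by a subscript. The following hypothesis excludes singular multipliers.

(H3) Along every process, for every $\rho$, the only subexponential adjoint solution with $y(t)^{\mathrm T}f_1(x_t)=0$ a.e. is $y=0$.

PROPOSITION 6.1. *Each of the following conditions implies* (H3).

(i) *Along every process and for every $t_0$, the linearized system is approximately controllable at time $t_0$. That is, the segments $\xi^z_{t_0}$ with $z(t)=f_1(x_t)v(t)$, where $v\in L^\infty_c$ is supported in $(-\infty,t_0]$, are dense in $C$.*

(ii) *The system has the form $\dot x(t)=L_0x_t+B_0\,[f_2(x_t)+u(t)]$, where $L_0$ and $B_0$ satisfy* (3.4).

*Proof.* Let $y$ be as in (H3).

(i) Take $z\in L_c^\infty$ supported in $(-\infty,t_0]$. Subtracting $f_1(x_t)v(t)$ from $z$ does not change $\int y^{\mathrm T}z\,dt$, and it can make $\xi^z_{t_0}$ arbitrarily small. By Lemma 3.1 the integral vanishes. Hence $y=0$.

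(ii) Since $y^{\mathrm T}B_0=0$, the function $y$ is also an adjoint solution for $L_0$. Proposition 3.2 applies. ∎

Condition (ii) covers all scalar equations $\dot x=f_2(x_t)+u$. It also covers retarded Liénard equations

$$\ddot x(t)+b_1(x(t))\,\dot x(t)+b_2(x(t-r))=u(t),$$

with $L_0$ the double integrator. It allows uncontrollable modes off the imaginary axis, stable or unstable.

THEOREM 6.1. *Under* (H3), *for every $\rho>0$,*

$$J^*_\rho\le\liminf_{\tau\to\infty}J_\rho(\tau)\le\limsup_{\tau\to\infty}J_\rho(\tau)\le\inf_{\rho'<\rho}J^*_{\rho'}.$$

*In particular, $J_\rho(\tau)\to J_\rho^*$ in $[-\infty,\infty]$ for all but countably many $\rho$.*

*Proof.* Regard an ergodic measure $\mu$ for the bound $\rho'<\rho$ as one for the bound $\rho$. The barycenter of $\nu(t)$ lies in the interior of the ball of radius $\rho$. Hence (2.4) implies $y^{\mathrm T}f_1(x_t)=0$, and $\mu$ is normal by (H3). Theorem 5.1(ii) gives the last inequality, and the others are clear. Finally, the monotone function $\rho\mapsto J_\rho^*$ has at most countably many discontinuities. ∎

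EXAMPLE 6.1. Exceptional control bounds do occur. Let $\omega_1/\omega_2$ be irrational, and consider on $\mathbb C^2\times\mathbb R$ the system

$$\dot x_j=(1-|x_j|^2+i\omega_j)\,x_j+u_j\qquad(j=1,2),$$

$$\dot x_3=1+x_3^2+(1-|x_1|^2)^2+(1-|x_2|^2)^2+u_3.$$

Here $f_1$ is the identity, so (H3) holds. For $\rho=1$ we have $\dot x_3\ge0$. A periodic pair would therefore satisfy $u=(0,0,-1)$, $x_3=0$ and $|x_1|=|x_2|=1$. These conditions define an invariant torus with irrational flow. Thus $J_1(\tau)=+\infty$ for every $\tau$, whereas $J_1^*<+\infty$.

The processes on the torus are strongly abnormal, with $y=(0,0,1)$. So the hypothesis of Theorem 5.1(i) cannot be dropped, even for fully actuated systems.

We finish with a consequence which depends on having *every* large period available. Suppose that $f$ and $g$ are fixed functions of $(x(t),x(t-r),u(t))$, and regard the delay $r$ as a parameter. Write $J(\tau;r)$ and $J^*(r)$, and put

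$$V(r):=\inf_{\tau>0}J(\tau;r).$$

THEOREM 6.2. (i) *If $\mu$ is a normal ergodic measure for some delay $r_0>0$, then there is $K$ such that $V(r)\le c(\mu)+K/r$ for all large $r$.*

(ii) *Let the system have the form* (6.1) *and satisfy* (H3) *for every delay. Then, for all but countably many $\rho$,*

$$\lim_{r\to\infty}V_\rho(r)=\inf_{r>0}V_\rho(r)=\inf_{r>0}J_\rho^*(r).$$

*Proof.* (i) A $\tau$-periodic pair for the delay $r_0$ is also one for the delay $r_0+\tau$, with the same cost. This is the well known reappearance of periodic solutions (cf. [23]). Hence $V(r)\le J(r-r_0;r_0)$ for $r>r_0$, and Theorem 5.1(ii) applies.

(ii) Put $j(\rho):=\inf_rJ^*_\rho(r)$. As in the proof of Theorem 6.1, every ergodic measure for any delay and any bound $\rho'<\rho$ is normal for the bound $\rho$. By (i),

$$j(\rho)\le\inf_rV_\rho(r)\le\liminf_{r\to\infty}V_\rho(r)\le\limsup_{r\to\infty}V_\rho(r)\le\inf_{\rho'<\rho}j(\rho').$$

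Since $j$ is monotone, the outer terms agree for all but countably many $\rho$. ∎

*Remark 6.1.* Part (ii) applies to $\dot x(t)=f_2(x(t),x(t-r))+u(t)$ in any dimension, and to the Liénard equations above. For these systems, outside a countable set of control bounds, any average cost attainable with some delay is matched, up to an arbitrarily small error, by periodic operation with every sufficiently long delay.
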